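# The shape of a cluster hierarchy determines how many prior pairs are needed to learn it

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Han, Zhang, Gao and Bu group subjects into rough clusters and nested refined clusters, helped by pairs known to share a refined cluster. Their consistency theorem does not depend on how many such pairs are given.

**Objectives:** We ask how many random pairs are needed, and how the answer depends on the nesting.

**Results:** We fix the dimension and a bound on the shape of the cluster tree. Centers are bounded and separated, proportions are bounded below, and the errors have unknown, cluster-specific sub-Gaussian laws with a common covariance. Among $n$ subjects, order $m=o(n)$ pairs are revealed at random. For every two-layer shape we give explicit integers $r$ and $s\in\{r-1,r\}$. Uniformly consistent estimation of the centers is possible if and only if $m\gg n^{(r-2)/(r-1)}$. Above this threshold the tree is recovered, and the minimax rate is $(n^{s-2}/m^{s-1})^{1/2}$. The result extends to complete trees of any fixed depth.

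**Conclusions:** With $K$ refined clusters, $r=K$ under a single rough cluster. It is of order $\sqrt K$ for a square two-layer tree and of order $\log K$ for a binary tree. For some shapes the minimax error falls at the threshold from a constant to a negative power of $n$.

**Keywords:** Hierarchy, Prior pairwise relationships, Nonparametric mixtures, Minimax threshold

## Introduction

Subtypes of a disease are often nested. In the model of Han et al. [1], imaging features define rough clusters and omics features divide them into refined clusters. Some pairs of subjects are known to share a refined cluster, and these pairs are closed under transitivity. The errors are sub-Gaussian with a common covariance, but their laws are otherwise unspecified.

Following Ma and Huang [2], Theorem 1 of [1] shows that a concave fusion objective has a local minimizer close to the truth. This holds even with no prior pairs. Stokell et al. [3] observed that guarantees of this kind can hold at separations where no estimator recovers the clusters. It is therefore natural to ask how many pairs make the hierarchy learnable from the data.

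The closest work assumes that observations arrive in groups of a prescribed size, each drawn from one component. Vandermeulen and Scott [4] proved that groups of size $2K-1$ identify any mixture of $K$ components. Vandermeulen and Saitenmacher [5] reduced this to $\lceil(2K-1)/(k-1)\rceil$ when every $k$ components are linearly independent. Distinct means and a common covariance guarantee $k=3$, which gives size $K$. Ritchie et al. [6] estimate identifiable mixtures from such groups, and Bao et al. [7] learn two classes from similar pairs. Tree-structured topic models are studied in [8], for long documents. None of these works determines the effect of nesting on the group size, or treats groups that arise from chance overlaps of pairs.

This study makes three contributions.

1. We find the sharp number of pairs for every two-layer shape. It corresponds to a group size $r$ that can be of order $\sqrt K$ instead of $K$.
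2. We find the minimax rate above the threshold, which can be governed by a smaller group size.
3. We solve both problems for complete trees with any number of layers, an extension of the model suggested in [1].

Several tools are borrowed. Fitting a mixing measure to unbiased moment estimates is as in Wu and Yang [9]. Splitting moments over parallel lines is standard; see [10]. Hiding a difference until a $j$-fold collision occurs is the idea of Raskhodnikova et al. [11]. Our extremal configurations are a signed version of the product construction of spherical designs [12].

## Methodology

### Hierarchical model

Subject $i$ has features $Y_i=(X_i,Z_i)\in\mathbb R^{q}\times\mathbb R^{p}$, and $d=q+p$ is fixed. Refined cluster $k$ lies in rough cluster $g(k)$ and has center $\theta_k=(\xi_{g(k)},\alpha_k)$. The *tree* records which refined clusters share a rough center.

The *shape* of the tree is the list $\mathbf L=(L_1\ge\dots\ge L_{K_1})$ of the numbers of refined clusters in the rough clusters. Put $K_2=\sum_gL_g$. A shape $\mathbf L'$ is *contained* in $\mathbf L$ if it has at most $K_1$ entries and $L'_g\le L_g$ for each of them.

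Fix $\mathbf L$ with $K_2\ge2$, and define

$$
s=\max\Big\{K_1,\ \max_{0\le a<K_1/2}\big(a+L_{2a+1}\big)\Big\},\qquad
r=\max\Big\{s,\ \max_{1\le a\le K_1/2}\big(a+\min\{L_a-1,\,L_{2a}\}\big)\Big\}. \tag{1}
$$

Empty maxima are omitted. Since $L_{2a}\le L_{2a-1}$, we have $2\le s\le r\le s+1$. Neither number increases on passing to a contained shape.

### Access to prior information

Given the labels, each pair within a refined cluster is revealed independently with probability $\tau=\tau_n$. This is the independent version of the sampling scheme in the simulations of [1]. The classes of the transitive closure are called *blocks*. Put

$$
m=n^2\tau,\qquad N_j=n^j\tau^{j-1}=m^{j-1}/n^{j-2}.
$$

The expected number of revealed pairs is of order $m$. When $m=o(n)$, the expected number of blocks of size $j$ is of order $N_j$.

## Statistical properties

Fix $\sigma_0>0$. Let $\mathcal P(\mathbf L,\delta)$ be the class of models that satisfy two conditions.

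**Condition 1.** The refined labels are independent, with probabilities $\rho_k$. Given the labels, the $Y_i$ are independent of each other and of the revealed pairs. In cluster $k$ they have a law $P_k$ with mean $\theta_k$ and covariance $\Sigma$, and $Y_i-\theta_k$ is sub-Gaussian with variance proxy $\sigma_0^2$.

**Condition 2.** The shape is contained in $\mathbf L$, and $\rho_k\ge\delta$ and $\|\theta_k\|\le1/\delta$ for all $k$. The $\xi_g$ are at least $\delta$ apart, and so are the $\alpha_k$.

**Theorem 1.** *Suppose that $m=o(n)$ and $N_r\to\infty$. The procedure in the next section, which uses only the features, the blocks and $(r,s,\delta)$, has the following properties up to relabeling.*

1. *(Structure consistency) It returns the true tree with probability tending to one, uniformly over $\mathcal P(\mathbf L,\delta)$.*
2. *(Estimation rate) $\max_k\|\hat\theta_k-\theta_k\|=O_p(N_s^{-1/2})$, uniformly over $\mathcal P(\mathbf L,\delta)$.*
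3. *(Label assignment) In each fixed model, its probability of misclassifying a new subject converges in probability to the Bayes risk.*

Write $\Theta=\{\theta_k\}$, and let $d_H$ denote Hausdorff distance.

**Theorem 2.** *There are $\delta_0,c,C>0$, depending only on $\mathbf L$, $d$ and $\sigma_0$, such that for all $\delta\le\delta_0$, all $n$ and $\tau$, and every estimator $\hat\Theta$,*

$$
\sup_{\mathcal P(\mathbf L,\delta)}\Pr\big(d_H(\hat\Theta,\Theta)\ge c\big)\ge\tfrac14e^{-CN_r},\qquad
\sup_{\mathcal P(\mathbf L,\delta)}\Pr\big(d_H(\hat\Theta,\Theta)\ge c\min\{1,N_s^{-1/2}\}\big)\ge c .
$$

*This holds even if the estimator is given $\tau$, $\Sigma$ and the individual revealed pairs.*

Hence, for $m=o(n)$ and $\delta\le\delta_0$, uniformly consistent estimation is possible exactly when

$$
m\gg n^{(r-2)/(r-1)},
$$

and the minimax rate is then $N_s^{-1/2}$. There is no conflict with [1]. Below the threshold a good local minimizer still exists, but no data-driven rule selects one throughout the class.

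Now suppose that there are $H$ types of features and $H$ nested layers. The mean of the $i$-th type depends only on the subject's cluster in layer $i$. Distinct clusters in one layer have centers at least $\delta$ apart, and pairs are revealed within the finest clusters. The remaining requirements of Conditions 1 and 2 are unchanged, except for the bound on the shape.

**Theorem 3.** *Fix $b_1,\dots,b_H\ge2$. Consider all trees in which each node of layer $i-1$ has at most $b_i$ children, layer $0$ being the root. For this class Theorems 1 and 2 hold with*

$$
r=s=\max_{1\le i\le H}\Big\{b_i+\Big\lfloor \tfrac12\sum_{i'<i}(b_{i'}-1)\Big\rfloor\Big\}.
$$

All proofs are in the section "Supporting Information".

## Estimation procedure

Let $B_j$ be the number of blocks of size exactly $j$. Let $M_j(\nu)$ be the vector of all moments of degree at most $2j$ of a measure $\nu$.

Let $\hat\Sigma$ be the average of $\frac12(Y-Y')(Y-Y')^{\mathrm T}$ over the blocks $\{Y,Y'\}$ of size two. One member $Y$ of a block estimates $(1,\theta,\theta\theta^{\mathrm T})$ by $(1,Y,YY^{\mathrm T}-\hat\Sigma)$. Write each monomial in $\theta$ of degree at most $2j$ as a fixed product of $j$ monomials of degree at most two. Estimate each factor from a different member of a block of size $j$, multiply, and average over these blocks. This defines $\hat M_j$.

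**Step 1 (tree).** Consider the finitely supported probability measures $\nu$ on $\{\|\theta\|\le1/\delta\}$ with $\|M_r(\nu)-\hat M_r\|\le B_r^{-1/4}$. Choose one that minimizes the number of atoms plus the number of distinct rough centers. Denote it by $\sum_k\tilde w_k\delta_{\tilde\theta_k}$, and return its tree.

**Step 2 (centers).** Keep this tree. Minimize $\|M_s(\nu)-\hat M_s\|$ over all probability weights and all centers within $B_r^{-1/8}$ of the $\tilde\theta_k$. Return the minimizing centers $\hat\theta_k$.

**Step 3 (labels).** Fix nested partitions $\mathcal C_I$ of $\mathbb R^d$, with at most $I$ cells, that generate the Borel sets. Take $I=\lfloor B_r^{1/2}\rfloor$. Let $\hat f_k$ be the interpolating polynomials of Lemma 1(c) for the estimated centers.

In each block of size $r$, estimate $\hat f_k(\theta)$ from the last $r-1$ members as above. Multiply by the indicator that the first member lies in the cell $A\in\mathcal C_I$. Let $\hat Q_k(A)$ be the average over these blocks. Assign the points of $A$ to a cluster that maximizes $\tilde w_k^{1/r-1}\hat Q_k(A)$. For rough labels, sum these scores within rough clusters.

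Ties are broken measurably, and the output is arbitrary if a required set is empty.

## Examples

If $K_1$ rough clusters each contain $L$ refined clusters, then (1) becomes

$$
r=s=\max\{K_1,\ L+\lfloor (K_1-1)/2\rfloor\}.
$$

The first three rows of Table 1 are the shapes simulated in [1]. The first is also the shape reported there for lung adenocarcinoma. For that shape, any number of pairs tending to infinity is enough.

**Table 1.** Thresholds for $m$. The last column places all $K_2$ refined clusters in one rough cluster.

| Shape | $r$ | $s$ | Threshold | Threshold for the shape $(K_2)$ |
|---|---|---|---|---|
| (2, 2) | 2 | 2 | $1$ | $n^{2/3}$ |
| (3, 3) | 3 | 3 | $n^{1/2}$ | $n^{4/5}$ |
| (2, 2, 2) | 3 | 3 | $n^{1/2}$ | $n^{4/5}$ |
| (4, 4, 3, 3) | 5 | 4 | $n^{3/4}$ | $n^{12/13}$ |

In the last row the minimax error is of constant order for $m=O(n^{3/4})$. It is $o(n^{-1/8})$ as soon as $n^{3/4}\ll m\ll n$. A few blocks of size five remove a global ambiguity, and the far more numerous blocks of size four then fix the centers.

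For a binary tree with $2^H$ leaves, Theorem 3 gives $r=2+\lfloor(H-1)/2\rfloor$.

## Discussion

Transitivity and nesting play complementary roles. Transitivity turns pairs into blocks, and a block of size $j$ carries moments of the centers up to degree $2j$. Nesting lowers the degree at which these moments determine the centers.

The thresholds are worst-case statements. The models that attain them have overlapping clusters whose error laws differ beyond the second moment. Gaussian errors, or well-separated clusters, can be easier. We make no claim about the computational cost of the procedure. Growing dimension, and general shapes with more than two layers, remain open.

## Supporting Information

### Moments of a nested measure

**Lemma 1.** *Let $\mu=\sum_kw_k\delta_{\theta_k}$ have positive weights and a shape contained in $\mathbf L$.*

*(a) If $\mu'$ is a compactly supported positive measure and $M_r(\mu')=M_r(\mu)$, then $\mu'=\mu$.*

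*(b) With the tree fixed, the map $(w,\xi,\alpha)\mapsto M_s(\mu)$ has an injective derivative. Hence $M_s$ and $M_r$ have Lipschitz inverses near this parameter.*

*(c) There are polynomials $f_k$ of degree at most $2s-2$, depending continuously on the centers, with $f_k(\theta_{k'})=\mathbb I\{k=k'\}$.*

*Proof.* By monotonicity of (1), we may let $K_1$ and $L_g$ denote the shape of $\mu$ and use only that the terms in (1) are at most $s$ and $r$.

For (c), multiply affine functions of $x$ that vanish at the other rough centers by affine functions of $z$ that vanish at the siblings of $k$, each normalized to equal one at $\theta_k$. The degree is at most $K_1+L_1-2\le2s-2$.

We need the following fact.

> **(F)** If $c\ne0$ and $\sum_gc_gf(\xi_g)=0$ for all polynomials $f$ of degree at most $D$, then $c$ has at least $D+2$ nonzero entries and more than $D/2$ negative entries.

With fewer nonzero entries, a product of at most $D$ affine functions would isolate one of them. With at most $D/2$ negative entries, $f=\prod_{c_g<0}\|x-\xi_g\|^2$ would show that no entry is positive, and then $f=1$ would give $c=0$.

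(a) The polynomial $\prod_g\|x-\xi_g\|^2$ has degree $2K_1\le2r$. So $\mu'$ is carried by the fibers $x=\xi_g$. Let $\mu_g$ and $\mu'_g$ be the restrictions to these fibers. Fix $t\in\mathbb R^p$ and put

$$
c_{g,h}=\int\langle t,z\rangle^h\,d(\mu'_g-\mu_g).
$$

Suppose that $h\le2r$ is the least degree with $c_{\cdot,h}\ne0$. Testing against $f(x)\langle t,z\rangle^h$ shows that (F) applies with $D=2r-h$.

Let $R_g(z)=\prod_{g(k)=g}\langle t,z-\alpha_k\rangle^2$. If $2L_g=h$, the minimality of $h$ gives $c_{g,h}=\int R_g\,d\mu'_g\ge0$. If $2L_g<h$, it gives $\int R_g\,d\mu_g'=0$, and hence

$$
c_{g,h}=\int\langle t,z\rangle^{h-2L_g}R_g\,d\mu'_g=0.
$$

Thus a nonzero entry requires $2L_g\ge h$, and a negative entry requires $2L_g>h$. Put $l=\lceil h/2\rceil$ and $a=r-l+1\ge1$.

- If $h=2l-1$, there are at least $2a+1$ nonzero entries. So $a+L_{2a+1}\ge a+l=r+1$.
- If $h=2l$, there are at least $2a$ nonzero entries and at least $a$ negative ones. So $L_{2a}\ge l$ and $L_a\ge l+1$, whence $a+\min\{L_a-1,L_{2a}\}\ge r+1$.

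Both cases contradict (1). Therefore $c_{g,h}=0$ for all $h\le2r$.

Since $2L_g\le2r$, we get $\int R_g\,d\mu'_g=0$. So the projection of $\mu'_g$ along $t$ is carried by the projected atoms of $\mu_g$, and interpolation shows that the weights agree. As $t$ is arbitrary, the Cramér–Wold theorem gives $\mu'_g=\mu_g$.

(b) Let $(\dot w,\dot\xi,\dot\alpha)$ lie in the kernel. Test it against

$$
\langle\dot\xi_g,x-\xi_g\rangle\prod_{g'\ne g}\|x-\xi_{g'}\|^2,
$$

which has degree at most $2s-1$. The result is a positive multiple of $\|\dot\xi_g\|^2$, so $\dot\xi=0$.

Choose $t$ so that the numbers $u_k=\langle t,\alpha_k\rangle$ are distinct within each rough cluster, and put

$$
c_{g,h}=\sum_{g(k)=g}\big(\dot w_ku_k^h+hw_ku_k^{h-1}\dot u_k\big).
$$

By Hermite interpolation, if $c_{g,h}=0$ for all $h\le2L_g-1$, then $\dot w_k=\dot u_k=0$ throughout cluster $g$.

Suppose that $h\le2s$ is the least degree with $c_{\cdot,h}\ne0$, and put $l=\lfloor h/2\rfloor+1$. Each nonzero entry has $h\le2L_g-1$, so $l\le L_g\le s$. By (F) there are at least $2s-h+2\ge2a+1$ such entries, where $a=s-l+1$. Then $a+L_{2a+1}\ge s+1$, a contradiction. Hence all $\dot w_k$ and $\dot u_k$ vanish. The admissible $t$ are dense, so $\dot\alpha=0$. ∎

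### Proof of Theorem 1

For uniformity it suffices to treat an arbitrary sequence of models. After passing to a subsequence, the tree is constant and $(\rho,\theta)\to(\rho^\circ,\theta^\circ)$. By Condition 2 the limit has the same tree.

*Block counts.* Let $2\le j\le r$. Since $n\tau\to0$, we have $N_j\ge N_r\to\infty$. We recall the calculation of Erdős and Rényi [13].

Given the size $n_k$ of cluster $k$, its number of blocks of size $j$ has mean

$$
E=(1+o(1))\,j^{j-2}n_k^j\tau^{j-1}/j!.
$$

Distinct overlapping sets cannot both be blocks. For disjoint sets the joint probability is $(1-\tau)^{-j^2}$ times the product of the probabilities. So the variance is at most $E+O(\tau)E^2$.

Thus $B_j/N_j$ converges in probability to a positive constant. The fraction $w_{j,k}$ of these blocks that lie in cluster $k$ converges to $w^\circ_{j,k}\propto(\rho_k^\circ)^j$. Put

$$
\mu_j=\sum_kw_{j,k}\delta_{\theta_k},\qquad \mu_j^\circ=\sum_kw^\circ_{j,k}\delta_{\theta^\circ_k}.
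$$

*Moment estimates.* Condition on the labels and the blocks. Then $\hat\Sigma-\Sigma=O_p(B_2^{-1/2})$. With $\Sigma$ in place of $\hat\Sigma$, the vector $\hat M_j$ averages independent terms of bounded variance and has mean $M_j(\mu_j)$. It is a polynomial in $\hat\Sigma$ with $O_p(1)$ coefficients. Since $N_2\ge N_j$,

$$
\hat M_j-M_j(\mu_j)=O_p(N_j^{-1/2}). \tag{2}
$$

*Step 1.* By (2), $\mu_r$ is feasible with probability tending to one. So the moments of the selected measure converge to $M_r(\mu^\circ_r)$. The probability measures on a closed ball form a weakly compact set. Lemma 1(a) therefore shows that the selected measure converges weakly to $\mu_r^\circ$, in probability.

It follows that it has an atom near each $\theta_k^\circ$. So it has at least the true number of atoms, and at least the true number of rough centers. By minimality both numbers are exact. There is then one atom near each $\theta^\circ_k$ and one rough center near each $\xi^\circ_g$. This proves part 1.

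The weights also converge. Lemma 1(b) now gives $\max_k\|\tilde\theta_k-\theta_k\|=O_p(B_r^{-1/4})$.

*Step 2.* The last bound makes $\mu_s$ feasible with probability tending to one. The minimizer $\hat\mu$ then satisfies

$$
\|M_s(\hat\mu)-M_s(\mu_s)\|\le2\|\hat M_s-M_s(\mu_s)\|=O_p(N_s^{-1/2}).
$$

Its centers converge to $\theta^\circ$. Integrating the polynomials of Lemma 1(c) shows that its weights converge to $w_s^\circ$. Lemma 1(b), applied at $\mu_s^\circ$, proves part 2.

*Step 3.* Fix the model and a monomial $\theta^\beta$ of degree at most $2r-2$. Form the average of Step 3 for this monomial, with $\Sigma$ in place of $\hat\Sigma$. Its conditional mean is $\sum_kw_{r,k}P_k(A)\theta_k^\beta$, and its conditional variance is $O(B_r^{-1}\sum_kP_k(A))$.

By Cauchy–Schwarz, the absolute deviations summed over all cells are $O_p((I/B_r)^{1/2})=o_p(1)$. Restoring $\hat\Sigma$ changes this sum by $o_p(1)$, and the coefficients of $\hat f_k$ converge to those of $f_k$. Hence

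$$
\sum_{A\in\mathcal C_I}\big|\hat Q_k(A)-w^\circ_{r,k}P_k(A)\big|=o_p(1).
$$

Up to a common positive factor, the scores thus estimate $\rho_kP_k(A)$ with total error $o_p(1)$. This total error bounds the excess risk over the best rule that is constant on cells. The risk of that rule tends to the Bayes risk, by martingale convergence of the densities of the $P_k$ with respect to $\sum_k\rho_kP_k$. This proves part 3. ∎

### Matched configurations

Call two configurations $(\rho,\theta)$ and $(\rho',\theta')$ *$j$-matched* if

$$
\sum_k\rho_k^i\,f(\theta_k)=\sum_k(\rho'_k)^i f(\theta'_k)\qquad\text{whenever }1\le i\le j\text{ and }\deg f\le2i. \tag{3}
$$

The powers of $\rho_k$ arise because large clusters contain disproportionately many blocks. We will satisfy all these equations at once by placing the clusters on a sphere.

For integers $J\ge1$ and $e\ge J-2$, put $F_h(t)=t^h(1+t^2)^{-e/2}$. A *$(J,e)$-rule* is a set $t_1<\dots<t_J$, symmetric about zero, such that

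$$
\sum_{a=1}^J(-1)^aF_h(t_a)=0\qquad(0\le h\le J-2). \tag{4}
$$

By symmetry, this sum also vanishes for every $h\equiv J\pmod 2$.

**Lemma 2.** *A $(J,e)$-rule exists. If $J=2l$, there is one for every small $\epsilon>0$ with $t_{2i}-t_{2i-1}\asymp\epsilon$, and these $l$ pairs converge to $l$ distinct points as $\epsilon\to0$.*

*Proof.* **Case $J=2l+1$.** For $l=0$ take $t_1=0$. Otherwise only $h=0,2,\dots,2l-2$ need attention. For these $h$, $F_h(\infty)=0$ and $F_h'$ is integrable.

The Hobby–Rice theorem [14] states that, given $l$ integrable real functions on an interval, some partition into at most $l+1$ subintervals makes the alternating sum of the integrals vanish for each function. After a change of variable, apply it to these $F'_h$ on $[0,\infty)$. We obtain $0<y_1<\dots<y_{l'}$, with $l'\le l$, such that

$$
F(0)+2\sum_i(-1)^iF(y_i)=0
$$

for every $F$ in the span of these $F_h$. If $l'<l$, the function $F=(1+t^2)^{-e/2}\prod_i(t^2-y_i^2)$ gives a contradiction. So $l'=l$, and $\{0,\pm y_i\}$ is a rule.

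**Case $J=2l$, $e=2l-2$.** Take the points $\cot(\varphi_i\pm\epsilon)$, where $\varphi_i=(2i-1)\pi/(2l)$ and $1\le i\le l$. The function $F_h(\cot\varphi)=\cos^h\varphi\,\sin^{e-h}\varphi$ has only even frequencies, of size at most $2l-2$. Its sum over the angles $\varphi_i+\epsilon$ therefore does not depend on $\epsilon$. This gives (4).

**Case $J=2l$, $e\ge2l-1$.** The even weight $\omega(t)=(1+t^2)^{-e/2-1}$ has finite moments through degree $2l-1$. Let $W=\{P\omega:\deg P\le2l-1\}$. Gaussian quadrature gives symmetric distinct nodes $x_i$ and symmetric weights $y_i>0$ with $\sum_{i=1}^ly_iG(x_i)=\int_{\mathbb R}G$ for all $G\in W$. Consider the $2l$ equations

$$
\sum_{i=1}^l\frac{y_i}{2}\int_{-1}^1G(x_i+\epsilon y_iv)\,dv=\int_{\mathbb R}G,\qquad G\in W.
$$

At $\epsilon=0$, their derivative in $(x,y)$ is $\sum_i\{\dot y_iG(x_i)+y_i\dot x_iG'(x_i)\}$. It is nonsingular by Hermite interpolation. The implicit function theorem gives a smooth solution for small $\epsilon$, and local uniqueness makes it symmetric.

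For $h\le2l-2$ we have $F_h'\in W$ and $\int_{\mathbb R}F_h'=0$. Taking $G=F_h'$ gives (4) for the points $x_i\pm\epsilon y_i$. ∎

**Lemma 3.** *Let $J_1,\dots,J_H\ge1$ satisfy $\sum_i(J_i-1)=2j+1$ with $j\ge1$. There is a complete tree of distinct centers in $\mathbb R^H$, with branching numbers $J_1,\dots,J_H$, that has the following property. Color the leaf $(a_1,\dots,a_H)$ by the parity of $\sum_ia_i$. Then the two color classes, with suitable positive probabilities, are $j$-matched.*

*If the last $J_i$ that exceeds one is even, there is such a pair for every small $\epsilon>0$. Its centers can then be paired across colors at distances $\asymp\epsilon$, with probabilities differing by $O(\epsilon)$. As $\epsilon\to0$, both classes converge to one configuration of the same shape, with positive probabilities.*

*Proof.* Put $e_0=-1$ and $e_i=e_{i-1}+J_i-1$, so that $e_i\ge J_i-2$ and $e_H=2j$. Start with $V_0=\{1\}\subset\mathbb R$, with sign $+$. Given $V_{i-1}$, take a $(J_i,e_i)$-rule. Let $V_i$ consist of the unit vectors

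$$
u=\frac{(v,t_a)}{\sqrt{1+t_a^2}},\qquad v\in V_{i-1},\quad \operatorname{sign}(u)=(-1)^a\operatorname{sign}(v).
$$

We claim that the signed sum over $V_i$ of every form of degree $e_i,e_i-2,\dots$ vanishes. The claim is empty for $i=0$. After multiplying by a power of $\|u\|^2$, it suffices to treat a monomial of degree $e_i$.

Let $h$ be its exponent in the last coordinate. Its signed sum is the product of the sum in (4) and the signed sum over $V_{i-1}$ of a monomial of degree $e_i-h$. The first factor vanishes if $h\le J_i-2$ or $h\equiv J_i\pmod2$. Otherwise $e_i-h$ is one of $e_{i-1},e_{i-1}-2,\dots$, and the second factor vanishes by induction. This proves the claim.

To $u=(u_0,\dots,u_H)\in V_H$, where $u_0>0$, attach the center and probability

$$
\theta=(u_1/u_0,\dots,u_H/u_0),\qquad \rho=u_0^2/S.
$$

Here $S$ is the sum of $u_0^2$ over a color class. By the claim in degree two, $S$ is the same for both classes. If $\deg f\le2i$, then $\rho^if(\theta)$ is a form of degree $2i$ in $u$. The claim therefore gives (3).

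The $i$-th coordinate of $\theta$ depends only on $(a_1,\dots,a_i)$ and is strictly increasing in $a_i$. So the centers form the stated tree. For the last assertion, use the family of Lemma 2 in the last layer that branches. ∎

### Proof of Theorem 2

*Error laws.* Let $P^0$ be uniform on the cube $[-\sigma_0/\sqrt d,\sigma_0/\sqrt d]^d$. Let $\{G_\beta\}$ be the polynomials of degree at most two that are dual, in $L^2(P^0)$, to the monomials $y^\beta$ with $|\beta|\le2$. Put

$$
\psi_\theta(y)=1+\sum_{1\le|\beta|\le2}\theta^\beta G_\beta(y).
$$

For $\theta$ in a small ball about zero, $\psi_\theta$ is a probability density with respect to $P^0$, with values in $[1/2,3/2]$. Its mean is $\theta$, and its covariance is $\sigma_0^2/(3d)$ times the identity. By Hoeffding's lemma it satisfies Condition 1. The key property is that $\psi_\theta(y)$ is quadratic in $\theta$.

*Divergence bound.* Take two $j$-matched configurations in this ball, with equally many clusters and with these error laws. Let $\kappa$ be the Kullback–Leibler divergence between the two laws of one subject together with its label. We show that the two laws of the data satisfy

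$$
\mathrm{KL}\le C_jN_{j+1}\kappa. \tag{5}
$$

Generate a graph $\Gamma\sim G(n,\tau)$ independently of the subjects, and reveal those of its edges whose endpoints share a label. Give the statistician $\Gamma$, the features, and the partition by labels of every component of $\Gamma$. This includes the original data. Given $\Gamma$, its components are independent.

Let $V$ be a component with $|V|\le j$, and let $\mathcal R$ be a partition of $V$. The joint density of the features and of the event that labels are constant on each cell of $\mathcal R$ is

$$
\prod_{A\in\mathcal R}\ \sum_k\rho_k^{|A|}\prod_{i\in A}\psi_{\theta_k}(y_i).
$$

The inner product is a polynomial of degree at most $2|A|$ in $\theta_k$. By (3) the density is the same in both models. Möbius inversion over partitions shows that all the data on $V$ have the same law.

A larger component contributes at most $|V|\kappa$, by data processing. Each of its vertices lies in a subtree of $\Gamma$ with $j+1$ vertices. The expected number of such vertices is at most

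$$
n\binom{n-1}{j}(j+1)^{j-1}\tau^j\le C_jN_{j+1}.
$$

This proves (5).

*Choice of configurations.* Apply Lemma 3 with $H=2$, according to which terms attain the maxima in (1).

| Case | $(J_1,J_2)$ | $j$ | Shape of each color class |
|---|---|---|---|
| $s=K_1$ | $(2s,\,1)$ | $s-1$ | $s$ entries $1$ |
| $s=a+l$, with $l=L_{2a+1}$ | $(2a+1,\,2l)$ | $s-1$ | $2a+1$ entries $l$ |
| $r=a+l>s$, with $l=\min\{L_a-1,L_{2a}\}$ | $(2a,\,2l+1)$ | $r-1$ | $a$ entries $l+1$ and $a$ entries $l$ |

In the last row $l\ge1$, because $a+l>K_1\ge2a$. Every listed shape is contained in $\mathbf L$. The first two rows give families indexed by $\epsilon$.

Apply the map $(x,z)\mapsto\lambda(x,z+\eta x)$, and use the results as the first coordinates of $\xi$ and $\alpha$, the other coordinates being zero. This preserves (3) and the trees. For small $\lambda>0$ all centers lie in the required ball. For all but finitely many $\eta$, the refined centers are distinct, both in the last row and in the limits as $\epsilon\to0$. So Condition 2 holds for some $\delta_0$ and all $\epsilon\le\epsilon_0$, with $\epsilon_0$ small.

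*Conclusion.* We use the two-point bound [15, Theorem 2.2]. If two models have $d_H(\Theta,\Theta')\ge2\Delta$, then under one of them every estimator has error at least $\Delta$ with probability at least $\frac14e^{-\mathrm{KL}}$.

We have constructed a fixed $(r-1)$-matched pair with different centers and $\kappa<\infty$. With (5), this proves the first inequality.

The $(s-1)$-matched family has $d_H(\Theta,\Theta')\asymp\epsilon$. Its densities and probabilities are bounded below and differ by $O(\epsilon)$, so $\kappa=O(\epsilon^2)$. Taking $\epsilon=\epsilon_0\min\{1,N_s^{-1/2}\}$ in (5) proves the second inequality. ∎

### Proof of Theorem 3

Put $D_i=\sum_{i'\le i}(b_{i'}-1)$. The definition of $r$ gives

$$
2b_i\le2r,\qquad D_{i-1}+2b_i-1\le2r,\qquad D_H\le2r-2 .
$$

We first prove Lemma 1 for these trees. For a node $v$ of layer $i$, take one affine factor for each sibling of $v$ and for each sibling of its ancestors. The product is a polynomial $f_v$, of degree at most $D_i$ in the first $i$ types of features, that equals one at $v$ and zero at the other nodes of that layer. This gives (c).

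For (a), suppose inductively that $\mu'$ is carried by the fibers over the nodes $v$ of layer $i-1$ of $\mu$. Let $z$ denote the $i$-th type of feature. Multiplying by $f_v$ shows that $\mu'_v$ and $\mu_v$ have the same moments in $z$ through degree $2b_i-1$.

Let $R_v$ be a product of $b_i$ factors $\|z-\alpha\|^2$ in which the center $\alpha$ of every child of $v$ occurs, with repetitions if necessary. Its leading term is $\|z\|^{2b_i}$ for every $v$. Hence

$$
\sum_v\int R_v\,d\mu'_v=\int\|z\|^{2b_i}\,d(\mu'-\mu)=0 .
$$

So $\mu'$ is carried by the fibers over the nodes of layer $i$. After layer $H$, the polynomials $f_v$ identify the weights.

For (b), suppose that a kernel vector moves no center in the layers before $i$. Let $\alpha$ be the center of a child of $v$. Test the vector against

$$
f_v\,\langle\dot\alpha,z-\alpha\rangle\prod_{\alpha'}\|z-\alpha'\|^2,
$$

where $\alpha'$ ranges over the siblings of that child. The degree is at most $2r$, and the result is a positive multiple of $\|\dot\alpha\|^2$. By induction no center moves, and then (c) gives $\dot w=0$.

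The proof of Theorem 1 uses the shape only through Lemma 1. It therefore applies, with Step 1 minimizing the total number of nodes in all layers.

For the lower bounds, let layer $i$ attain the maximum that defines $r$. Choose $J_{i'}\le b_{i'}$ for $i'<i$ so that $\sum_{i'<i}(J_{i'}-1)=2\lfloor D_{i-1}/2\rfloor$. Put $J_i=2b_i$, and $J_{i'}=1$ for $i'>i$. Lemma 3 gives an $(r-1)$-matched family whose trees satisfy the branching bounds.

The map that replaces each coordinate $x_l$ by $\lambda\sum_{l'\le l}\eta^{l-l'}x_{l'}$ preserves (3) and the trees. For all but finitely many $\eta$, it separates the centers within each layer of the limiting configuration. The proof of Theorem 2 now applies with $s=r$. ∎

## References

1. Han W, Zhang S, Gao H, Bu D. Clustering on hierarchical heterogeneous data with prior pairwise relationships. BMC Bioinformatics. 2024. doi:10.1186/s12859-024-05652-6.
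2. Ma S, Huang J. A concave pairwise fusion approach to subgroup analysis. J Am Stat Assoc. 2017;112:410–23.
3. Stokell BG, Shah RD, Tibshirani RJ. Modelling high-dimensional categorical data using nonconvex fusion penalties. arXiv:2002.12606.
4. Vandermeulen RA, Scott CD. An operator theoretic approach to nonparametric mixture models. Ann Stat. 2019;47:2704–33.
5. Vandermeulen RA, Saitenmacher R. Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164.
6. Ritchie A, Vandermeulen RA, Scott C. Consistent estimation of identifiable nonparametric mixture models from grouped observations. arXiv:2006.07459.
7. Bao H, Niu G, Sugiyama M. Classification from pairwise similarity and unlabeled data. In: International Conference on Machine Learning; 2018.
8. Chakraborty S, Lei R, Nguyen X. Learning topic hierarchies by tree-directed latent variable models. arXiv:2408.14327.
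9. Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann Stat. 2020;48:1981–2007.
10. Zalar A. The truncated moment problem on the union of parallel lines. arXiv:2105.00662.
11. Raskhodnikova S, Ron D, Shpilka A, Smith A. Strong lower bounds for approximating distribution support size and the distinct elements problem. SIAM J Comput. 2009;39:813–42.
12. Rabau P, Bajnok B. Bounds for the number of nodes in Chebyshev type quadrature formulas. J Approx Theory. 1991;67:199–214.
13. Erdős P, Rényi A. On the evolution of random graphs. Publ Math Inst Hung Acad Sci. 1960;5:17–61.
14. Hobby CR, Rice JR. A moment problem in $L_1$ approximation. Proc Am Math Soc. 1965;16:665–70.
15. Tsybakov AB. Introduction to nonparametric estimation. New York: Springer; 2009.
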